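# Tower-Type Lower Bounds for Learning Local Label Embeddings by Singular Value Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The X1 classifier (SLEEC) learns label embeddings by fitting a low-rank matrix to the inner products between neighbouring label vectors. It does so with singular value projection (SVP), whose iterations are cheap. We show that, in exact arithmetic, no elementary function of the input size bounds the number of iterations SVP needs to approach its limiting loss.

We construct rank-one problems on $n$ points in which every local minimum is global. From a random start and for a range of step sizes, SVP and factored gradient descent converge to a global minimum with high probability. Yet they achieve a vanishing fraction of the optimal loss reduction until the iteration count exceeds a tower of twos of height $\Omega(n/\log^2 n)$.

The effect does not depend on random starts or tie-breaking. On signed Gram matrices, rank-one SVP with zero start and unit step can keep its relative error above 99% for a tower of height $\Omega(n)$ and then drive it below 1%. A tower of linear height also occurs for binary label vectors with unique nearest-neighbour sets, at embedding dimension $n/2+1$.

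## 1 Introduction

This paper asks how far the optimization guarantee for local label embeddings can be strengthened.

Extreme multi-label classifiers tag a point with a few labels out of a very large set. Bhatia, Jain, Kar, Jain and Varma [1] observed that rare labels keep the label matrix far from low rank. Their X1 classifier therefore preserves only the inner products between neighbouring label vectors. This is a positive semidefinite (PSD) matrix completion problem, which they solve by SVP [2], started at zero with step size one. With that step, SVP is a PSD form of the classical fill-in-and-truncate iteration [3]. They show that an iteration takes time linear in the number of points, and they state that the method converges to a local minimum.

That statement needs a qualification. Take label Gram matrix $\operatorname{diag}(2,1)$, let each point be its own only neighbour, and use rank one. SVP stops at $\operatorname{diag}(2,0)$, which is not a local minimum. One could hope that a random start repairs such failures, or that the runs which do succeed do so in reasonable time. We show that a successful run can take longer than any fixed stack of exponentials in the input size.

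Earlier guarantees leave this question open. SVP converges linearly for incoherent low-rank matrices under uniform sampling [4, 5], but neighbour masks are not uniform samples. General results for semi-algebraic descent methods give convergence to critical points without a uniform time bound [6]. Known negative results for completion concern NP-hardness [7], or bad local minima and misleading initializations [8, 9]. They do not bound the length of a run that reaches the optimum.

The closest work is that of Du et al. [10]. They build a piecewise polynomial function on which randomly initialized gradient descent visits a chain of strict saddles and needs exponential time. Li et al. [11] use a chain of delays to obtain a bound for softmax policy gradient that is doubly exponential in the horizon. We take from these papers the idea that waiting at one saddle lengthens the wait at the next. Our saddles are degenerate, so each wait is *exponential* in the previous one. Iterated exponentials of this kind are familiar from planar vector fields [12]. To produce them inside matrix completion, we use the Motzkin–Straus quadratic form [13], whose link to replicator dynamics is well known [14].

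We make three contributions. First, we prove a tower-type lower bound for SVP and for gradient descent on rank-one completion problems without spurious local minima. To our knowledge, no non-elementary bound was known for either method. Second, we obtain such a bound for SVP from the zero start on signed data, with no eigenvalue tie at any step. Third, we transfer it, at large embedding dimension, to binary labels whose neighbour sets are also free of ties.

## 2 Method

Let $Y=[y_1,\dots,y_n]$ be a binary label matrix and $G=Y^\top Y$. Following [1], the neighbour set $\mathcal N_i$ maximizes $\sum_{j\in\mathcal N_i}G_{ij}$ among sets of at most $\bar n$ points. The mask $\Omega$ contains $(i,j)$ if $j\in\mathcal N_i$ or $i\in\mathcal N_j$. All our masks contain the diagonal. We identify $\Omega$ with its $0/1$ matrix and write $P_\Omega(M)=\Omega\circ M$, where $\circ$ is the entrywise product. The embedding problem is

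$$\min\ f(M)=\|P_\Omega(G-M)\|_F^2\quad\text{subject to}\quad M\succeq0,\quad \operatorname{rank}M\le\widehat L .$$

SVP is the iteration

$$M_{t+1}=P_{\widehat L}(\widehat M_t),\qquad \widehat M_t=M_t+\eta_tP_\Omega(G-M_t),$$

where $P_{\widehat L}$ keeps the $\widehat L$ largest eigenvalues and discards any negative ones. *Standard SVP* means $M_0=0$ and $\eta_t=1$, as in Sub-routine 3 of [1]. It never increases the loss, because

$$f(M_{t+1})\le\|M_{t+1}-\widehat M_t\|_F^2\le\|M_t-\widehat M_t\|_F^2=f(M_t).$$

For $\widehat L=1$ we also consider gradient descent on the factor:

$$z_{t+1}=z_t+\eta_tP_\Omega(G-z_tz_t^\top)z_t,\qquad M_t=z_tz_t^\top .$$

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, with real arguments rounded down. Section 2.1 gives the basic instance, and Section 2.2 removes its ties.

### 2.1 The Chain Instance

**Construction**: Fix integers $m$, $K\ge1$ and $b\ge2$. Split $n=m(K+b)$ points into groups arranged along a path,

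$$B_1-A_1-B_2-A_2-\cdots-B_m-A_m,\qquad |A_j|=K,\quad |B_j|=b .$$

The mask consists of the diagonal, all pairs inside each $A_j$, and all pairs between consecutive groups. Each point carries one label of its own, so $G=I$. Every row of $\Omega$ is then a valid neighbour set for $\bar n=\max\{K+2b,\,2K+1\}$. We take $\widehat L=1$. Note that $f(0)=n$.

The *profile* of a nonzero vector $z$ is $x_i=mz_i^2/\|z\|^2$, and the *mass* of a set $S$ is $x(S)=\sum_{i\in S}x_i$. We call $z$, or its profile, *admissible* if no coordinate is zero and

$$0.9\le x(A_j)\le1.1,\qquad x(B_j)\le x(A_j)/100\qquad\text{for all }j .$$

**Mechanism**: The optimum puts all mass on the groups $B_j$, but they can take over only from left to right. While $A_{j-1}$ and $A_j$ both hold mass, the mass of $B_j$ decays exponentially. Once $A_{j-1}$ is gone, the linear term in the growth of $B_j$ relative to $A_j$ cancels exactly. Recovering from mass $r$ then takes time of order at least $1/r$. A wait of length $\tau$ is thus followed by a wait of length $e^{\Omega(\tau)}$.

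**Running Time Analysis**: The step sizes below may be chosen adaptively.

**Theorem 1.** *Consider the chain instance with $m\ge1000b$. Every local minimum of $f$ is global and has value $n-bm$. Let $z_0$ be admissible, and let $\eta_t>0$ with $\sum_t\eta_t=\infty$. Run either*

- *(a) SVP from $M_0=z_0z_0^\top$, with $\eta_t\le m/(1000b)$; or*
- *(b) gradient descent from $z_0$, with $\|z_0\|^2\le m$ and $\eta_t\le1/(1500b^2)$.*

*Then $M_t$ converges to a global minimizer, but*

$$f(M_t)\ge n-1.2\,m\qquad\text{for all }t\le\operatorname{tow}\!\big(m/(10b)\big).$$

Appendix A contains the proof. The range in (a) includes the unit step. For $K=200b$ the all-ones vector is admissible, which gives a tower of height $\Omega(n)$ on masks of bounded degree. A random start costs only logarithmic factors.

**Corollary 2.** *Take $b=\lceil10^4\ln m\rceil$ and $K=200b$ with $m$ large, so that $\bar n=O(\log n)$. Let $z_0$ be uniform on the unit sphere, and use step sizes as in Theorem 1. With probability at least $1-4/m$, both methods converge to the optimal loss $n-n/201$, but have loss $n-O(n/\log n)$ throughout the first $\operatorname{tow}(\Omega(n/\log^2n))$ iterations.*

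*Proof.* Generate $z_0$ by normalizing a Gaussian vector. A $\chi^2_k$ variable lies within 4% of its mean except with probability $2e^{-k/5000}$. So all $2m$ group sums of squares do so except with probability $4/m$, and in that case $z_0$ is admissible. ∎

The corollary also covers standard SVP with a randomized eigensolver. The first matrix to be projected is $I$, so $M_1=z_0z_0^\top$ for whichever unit vector $z_0$ the solver returns.

### 2.2 Removing Ties

The chain has two kinds of ties: the first eigenvector is not unique, and neighbours are chosen among points with equal inner products. We remove them in turn.

For the first, we add a decoy direction that wins the first iteration. Its unobserved entries create an admissible vector in an orthogonal subspace. That vector displaces the decoy in the second iteration, and the decoy never returns.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. There are a Gram matrix $G$ of $n$ vectors in $\{0,\pm1\}^{\operatorname{poly}(n)}$ and a symmetric mask with $O(n)$ entries on which standard SVP with $\widehat L=1$ has a simple top eigenvalue at every step, converges, and satisfies*

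$$f(M_t)\ge(1-\varepsilon)f(0)\quad\text{for all }t\le\operatorname{tow}(cn),\qquad\quad 0<\lim_{t\to\infty}f(M_t)\le\varepsilon f(0).$$

For the second, we encode signs by pairs of points and add shared labels that determine the neighbours. Extra embedding dimensions fit the added labels exactly in one step.

**Theorem 4.** *For every $C>1$ there are $c>0$ and $\bar n$ such that, for infinitely many $n$, some $Y\in\{0,1\}^{\operatorname{poly}(n)\times n}$ has the following properties. Every point has a unique set of $\bar n$ nearest neighbours. Standard SVP with $\widehat L=n/2+1$ has a unique projection at every step, converges, and satisfies*

$$f(M_t)\ge C\lim_{s\to\infty}f(M_s)>0\qquad\text{for all }t\le\operatorname{tow}(cn).$$

Both theorems are proved in Appendix B. Replicating every point $D$ times multiplies $n$ and $\bar n$ by $D$ and merely replicates the entries of each iterate. Theorem 4 therefore also gives the bound $\operatorname{tow}(\Omega(\widehat L))$ on instances with $n\gg\widehat L$.

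## 3 Comparisons and Scope

We report no experiments, since the delays are too long to observe.

**Baselines**: Du et al. [10] obtain an exponential delay on a purpose-built function. Theorem 1 obtains a tower on the usual quartic completion objective. Their saddles are strict and ours are not, so we make no claim about strict-saddle functions. Our bounds concern the loss and are consistent with fast convergence to *approximate* stationary points.

**Consequences for X1**: The linear cost per iteration in [1] cannot be supplemented by an elementary bound on the time needed to approach the final loss. By Theorem 4, this holds even for coming within a fixed factor of that loss.

**Limitations**: The results are worst-case statements in exact arithmetic. They do not cover methods that inject noise at every step, or steps outside the stated ranges. We do not claim that the limits in Theorems 3 and 4 are optimal. We leave open whether binary labels with unique neighbour sets can force a tower at constant $\widehat L$.

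## Appendix A: Running Time Analysis

We begin with notation. For a positive profile $x$, let $\mathbb E$ denote the average over points with weights $x_i/m$. Put

$$a_j=x(A_j),\qquad \ell=\Omega x,\qquad F=\mathbb E\,\ell=x^\top\Omega x/m,$$

with $A_0=B_{m+1}=\emptyset$. We call $\ell_i$ the *load* of point $i$. It equals $a_j+x(B_j)+x(B_{j+1})$ on $A_j$, and $x_i+a_{j-1}+a_j$ on $B_j$. A *block* is a group $A_j$ or a single point of $B=\bigcup_jB_j$. If $z$ has profile $x$, then

$$f(zz^\top)=n-2\|z\|^2+\|z\|^4F/m\ \ge\ n-m/F. \tag{1}$$

A *step of size $h$* maps $x$ to

$$x_i'=\frac{x_i\rho_i^2}{\mathbb E\rho^2},\qquad \rho=\mathbf 1-h\,\Omega w,$$

where $w=x$ (an *explicit* step) or $w=x\circ\rho$ (an *implicit* step). The vector $\rho$ is constant on each $A_j$, and we write $\rho_{A_j}$ for its value there. A *run* is a sequence of steps from an admissible profile with sizes $0<h_t\le1/(500b)$.

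The proof of Theorem 1 has five steps.

1. **Landscape**: all local minima are global.
2. **Invariants**: masses and loads stay bounded along a run.
3. **Delay**: $F$ stays large for a tower of steps.
4. **Escape**: the profile nevertheless converges to the optimal one.
5. **Reduction**: both algorithms generate runs, and the norms of their iterates converge to the optimal value.

**Lemma 5 (Landscape).** *Every local minimizer $zz^\top$ has $z_i^2=1$ on $B$ and $z_i=0$ elsewhere. Its value is $n-bm$.*

*Proof.* With $q_i=z_i^2$ we have $f=n-2\sum_iq_i+q^\top\Omega q$. Suppose $j$ is the smallest index with $q(A_j)>0$. Remove a small total amount $s$ from $A_j$ and spread it evenly over $B_j$. This changes $f$ by

$$2s\big(q(B_j)/b-q(B_j)-q(B_{j+1})\big)-s^2(1-1/b)<0 .$$

So at a local minimum $q$ vanishes off $B$. Then $f=n-bm+\sum_{i\in B}(q_i-1)^2$, which forces $q_i=1$ on $B$. A global minimum exists because $f$ is coercive. ∎

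**Lemma 6 (Invariants).** *Along a run, every step is uniquely defined, $F\le1.2$, every block has mass at most $2$, and every load is at most $5b$. Moreover,*

$$0.99\le\rho_i\le1,\qquad (1-hF)^2\le\mathbb E\rho^2\le1-1.97\,hF. \tag{2}$$

*Proof.* Initially the loads are at most $1.122$ off $B$ and $2.211$ on $B$, and $B$ has at most 1% of the mass. Hence $F\le1.2$. We proceed by induction.

Block masses of at most $2$ give loads of at most $4b+2\le5b$. Define $\mathcal Tg=\Omega(x\circ g)$. This operator has nonnegative entries and row sums $\ell_i$, and it is self-adjoint in $L^2(\mathbb E)$. So $h\mathcal T$ has norm at most $0.01$ in both the maximum norm and $L^2(\mathbb E)$.

The map $g\mapsto\mathbf1-h\mathcal Tg$ is therefore a contraction that preserves $[0.99,1]^n$. This gives uniqueness and the bounds on $\rho$ for both kinds of step. It follows that $0.99h\ell\le\mathbf1-\rho\le h\ell$. Jensen's inequality and the identity $\rho^2=1-(1-\rho)(1+\rho)$ now give the rest of (2).

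Next we show that $F'\le F$. Let $\sigma^2=\operatorname{Var}\rho$ and $\delta=\rho^2/\mathbb E\rho^2-1$. Since $\rho\in[0.99,1]^n$,

$$\mathbb E\delta=0,\qquad(\mathbb E\delta^2)^{1/2}\le2.05\,\sigma,\qquad \mathbb E[\delta\rho]\ge1.98\,\sigma^2 .$$

For an explicit step, $h\mathbb E[\delta\ell]=-\mathbb E[\delta\rho]$. For an implicit step, put $\bar\rho=\mathbb E\rho$. Then $\mathbf1-\rho=h\bar\rho\,\ell+h\mathcal T(\rho-\bar\rho)$, so

$$h\bar\rho\,\mathbb E[\delta\ell]\le-1.98\sigma^2+0.0205\sigma^2 .$$

In both cases $h\mathbb E[\delta\ell]\le-1.9\sigma^2$. Since $x'=x\circ(1+\delta)$,

$$h(F'-F)=2h\mathbb E[\delta\ell]+h\mathbb E[\delta\,\mathcal T\delta]\le-3.8\sigma^2+0.05\sigma^2\le0 .$$

Finally, a block of mass at least $1.5$ has $\rho\le1-1.485h\le1-hF$. By (2), its mass does not grow. Any other block has new mass at most $1.5/0.98<2$. ∎

The next two lemmas rest on one identity. For $i\in B_j$,

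$$\rho_i-\rho_{A_j}=h\big(w(B_j)-w_i+w(B_{j+1})-w(A_{j-1})\big). \tag{3}$$

The term $w(A_j)$ has cancelled. Recall also that $0.99x\le w\le x$.

**Lemma 7 (Delay).** *Let $J=\lfloor m/(10b)\rfloor$. Along a run, $F\ge0.87$ at all times $t\le\operatorname{tow}(J)$.*

*Proof.* Put $r_l=x(B_l)/a_l$ and $R_j=\max_{l\ge j}r_l$. Let $t_j$ be the first time at which $R_j>1/50$, or $\infty$ if there is none. Then $t_1\le t_2\le\cdots$. For $l\ge j$, Lemma 6 gives $x(B_l)+x(B_{l+1})\le4R_j$.

*Growth is slow.* By (3), $r_l'\le r_l(1+4hR_j/0.99)^2$ for $l\ge j$. Thus $R_j'\le R_je^{9hR_j}$, and at every step

$$1/R_j'\ge1/R_j-9h. \tag{4}$$

*The average load stays large.* Fix $1\le j\le J$ and a time $t<t_j$. The groups $B_l$ with $l\ge j$ have total mass at most $m/50$. The remaining mass lies in at most $m+(j-1)b\le1.1m$ blocks. Since $x^\top\Omega x$ is at least the sum of the squared block masses, Cauchy–Schwarz gives

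$$F\ge0.98^2/1.1>0.87. \tag{5}$$

*The groups $A_l$ persist.* We claim that $a_l\ge1/2$ for all $l\ge j$ until time $t_j$. This holds initially. If $a_l>0.6$, then $a_l'\ge0.98a_l>1/2$. If $a_l\le0.6$, the load of $A_l$ is at most $0.68$. Then (2) and (5) give $\rho_{A_l}^2\ge1-1.36h\ge\mathbb E\rho^2$, so $a_l'\ge a_l$.

*Later groups decay.* For $t<t_j$, $l\ge j+1$ and $i\in B_l$, identity (3) now gives

$$\rho_i-\rho_{A_l}\le h(0.08-0.495)\le-0.4h .$$

Hence

$$R_{j+1}'\le e^{-h/2}R_{j+1}\qquad\text{for }t<t_j. \tag{6}$$

If $t_J=\infty$, the lemma follows from (5). Otherwise let $\tau_j=\sum_{t<t_j}h_t$, with $t_0=\tau_0=0$. By admissibility and (6), $1/R_{j+1}\ge100e^{\tau_j/2}$ at time $t_j$. Applying (4) from $t_j$ to $t_{j+1}$ yields

$$50>100e^{\tau_j/2}-9(\tau_{j+1}-\tau_j)\qquad(0\le j<J).$$

Therefore $\tau_{j+1}/2\ge2e^{\tau_j/2}$, and by induction $\tau_j/2\ge\operatorname{tow}(j)$ for $1\le j\le J$. Since $h_t\le1$, we get $t_J\ge\tau_J>\operatorname{tow}(J)$. Now apply (5) with $j=J$. ∎

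**Lemma 8 (Escape).** *If $\sum_th_t=\infty$, then $x_i\to1/b$ on $B$ and $x_i\to0$ elsewhere.*

*Proof.* We first show by induction on $j$ that $\sum_th_ta_j(t)<\infty$. This is trivial for $a_0=0$. For $j\ge1$ let $s=\min_{i\in B_j}x_i/a_j>0$. Since $b\ge2$, every $i\in B_j$ has $w(B_j)-w_i\ge0.99sa_j$. By (3),

$$s'\ge s\,(1+0.99hsa_j-1.02ha_{j-1})^2\ge s\,(1+hsa_j)(1-3ha_{j-1}).$$

As $hsa_j\le1$, this implies

$$(1-3ha_{j-1})/s'\le1/s-ha_j/2 .$$

Let $\pi_t=\prod_{t'<t}(1-3h_{t'}a_{j-1}(t'))$. By the induction hypothesis, $\pi_t$ decreases to a limit $\pi_\infty>0$. We obtain

$$\pi_{t+1}/s_{t+1}\le\pi_t/s_t-\pi_\infty h_ta_j(t)/2,$$

and summing over $t$ completes the induction.

Let $\alpha=\sum_ja_j$, so that $\sum_th_t\alpha_t<\infty$. By (2), $\alpha'\le\alpha+3h\alpha$. A nonnegative sequence with summable increases converges. Since $\sum_th_t=\infty$, the limit of $\alpha_t$ is zero.

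It remains to show that the masses in $B$ equalize. Put $g(y)=1-y$ for an explicit step and $g(y)=1/(1+y)$ for an implicit one. For $i\in B$, the definition of a step gives

$$(1-2h\alpha)\,g(hx_i)\le\rho_i\le g(hx_i).$$

On $[0,0.01]$ the function $yg(y)^2$ is increasing and $(\ln g)'\le-1/2$. Let $x_{\max}$ and $x_{\min}$ be the extreme masses in $B$, and let $\Gamma=\ln(x_{\max}/x_{\min})$. Once $\alpha\le1$,

$$\Gamma'\le\Gamma-h(x_{\max}-x_{\min})+5h\alpha .$$

So $\Gamma$ converges and $\liminf(x_{\max}-x_{\min})=0$. Since $x_{\max}\ge(m-\alpha)/(bm)\to1/b$, the limit of $\Gamma$ is zero. ∎

**Lemma 9 (Reduction).** *In both cases of Theorem 1, the profiles form a run with $\sum_th_t=\infty$, and $M_t$ converges to a global minimizer.*

*Proof.* In each case we argue by induction on $t$, applying Lemma 6 to the run generated so far.

*(a) SVP.* Write $M_t=\lambda vv^\top$ with $\|v\|=1$, and let $D=\operatorname{diag}(v)$. Then

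$$\widehat M_t=\eta I+\lambda\,(vv^\top-\eta D\Omega D).$$

The matrix $D\Omega D$ is similar to $\mathcal T/m$, so $\|\eta D\Omega D\|\le5b\eta/m\le0.005$. Hence $vv^\top-\eta D\Omega D$ has a simple top eigenvalue $\mu\in[0.995,1.005]$, and its eigenvector is not orthogonal to $v$.

Write that eigenvector as $v\circ\rho$, scaled so that $\langle v,v\circ\rho\rangle=\mathbb E\rho=\mu$. The eigenvalue equation becomes

$$\rho=\mathbf1-h\mathcal T\rho,\qquad h=\eta/(m\mu).$$

This is an implicit step with $\eta/(2m)\le h\le1/(500b)$, so Lemma 8 applies.

Averaging the same equation gives $\mu=1-\eta\theta$, where $\theta=\mathbb E[\rho\ell]/(m\mathbb E\rho)$. By Lemma 8, $\theta\to1/(bm)$. The new eigenvalue is

$$\lambda'=\eta+\lambda\mu=(1-\eta\theta)\lambda+\eta\theta\cdot\theta^{-1}.$$

Since $0<\eta\theta<1$ and $\sum_t\eta_t\theta_t=\infty$, we get $\lambda\to bm$.

*(b) Gradient descent.* Let $s=\|z\|^2/m$. The update is

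$$z_i'=(1+\eta)\,z_i\,(1-h\ell_i),\qquad h=\frac{\eta s}{1+\eta},\qquad s'=(1+\eta)^2s\,\mathbb E\rho^2 .$$

This is an explicit step, and $h\le1/(500b)$ as long as $s\le3b$.

That bound on $s$ persists. If $s<2b$, then $s'\le3b$. Suppose $s\ge2b$. Cauchy–Schwarz over all blocks gives $F\ge1/(b+1)\ge2/(3b)$. By (2), $\mathbb E\rho^2\le1-2\eta$, and so $s'\le s$.

In the other direction, (2) gives $s'\ge(1+\eta-\eta sF)^2s\ge s$ when $s\le0.8$, and $s'\ge0.98s$ always. Thus $s\ge\min\{s_0,1/2\}$ and $\sum_th_t=\infty$.

By Lemma 8, the coordinates off $B$ tend to zero. For $i\in B$, the number $y=|z_i|$ is eventually at most $2$ and bounded away from zero, and

$$y'-1=(y-1)\big(1-\eta\,y(1+y)\big)+\eta\cdot o(1).$$

Hence $y\to1$.

In both cases $\rho>0$, so the signs of the entries of $M_t$ never change. Therefore $M_t$ converges to one of the minimizers in Lemma 5. ∎

Theorem 1 follows from Lemmas 5, 7 and 9 together with (1), since $1/0.87<1.2$. ∎

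## Appendix B: Removing Ties

### B.1 Proof of Theorem 3

Fix $b\ge2$ with $1.2/(b+1)<\varepsilon$. Let $\Omega_0$ be the chain mask with $K=1$, on $N=(b+1)m$ indices. We take $m$ large, and asymptotic notation refers to $m\to\infty$ unless stated otherwise.

**The matrix**: Add two indices $0$ and $*$. Let $\beta$ equal $10b/N^3$ on the groups $A_j$, $1/N^3$ on $B$, and zero on $\{0,*\}$. Its restriction to the chain is admissible. Put $v=\beta/\|\beta\|$ and

$$G^+=\tfrac12(e_0+e_*)(e_0+e_*)^\top+e_*\beta^\top+\beta e_*^\top+\|\beta\|_1I .$$

This matrix has a simple top eigenvalue $\lambda_1=1+o(1)$, and its other eigenvalues are $o(1)$. Its unit top eigenvector $u$ has $u_0,u_*=1/\sqrt2+o(1)$ and chain part $\tilde u=u_*\beta/(\lambda_1-\|\beta\|_1)$. Set

$$\omega=\tfrac12\lambda_1u_0\|\tilde u\|=(\tfrac14+o(1))\|\beta\| .$$

Choose a multiple $\gamma$ of $N^{-4}$ with $\lambda_1-\omega/2<\gamma<\lambda_1$.

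Each index $i$ gives two points $(i,\pm)$, so $n=2(N+2)$. With $\Pi_\pm=\frac12\left(\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\right)$, write

$$M^+\oplus M^-=M^+\otimes\Pi_++M^-\otimes\Pi_- .$$

This is an orthogonal direct sum of an *even* part $M^+$ and an *odd* part $M^-$. Define $G=G^+\oplus\gamma I$.

The matrix $G^+$ is a nonnegative combination of the outer squares of $e_0+e_*$, the vectors $e_*+e_i$, and the coordinate vectors. So $G$ is a nonnegative combination of $O(N)$ outer squares of $\{0,\pm1\}$-vectors, with bounded coefficients and common denominator $4N^4$. Thus $4N^4G$ is a Gram matrix of the required form. SVP commutes with positive scaling, so we analyse $G$ itself.

**The mask**: Between indices $i$ and $j$, observe all four entries if $i=j$, if $(i,j)\in\Omega_0$, or if one of them is $*$. Between $0$ and a chain index, observe only the two entries with equal signs. The mask has $O(n)$ entries, and $G$ vanishes outside it.

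For $M=M^+\oplus M^-$, the matrix to be projected is $\widehat M=G+(U^+\oplus U^-)$, where the second term is the unobserved part of $M$. For chain indices $i,j$,

$$U^\pm_{0i}=U^\pm_{i0}=\tfrac12\big(M^\pm_{0i}-M^\mp_{0i}\big),\qquad U^\pm_{ij}=\big(1-(\Omega_0)_{ij}\big)M^\pm_{ij}. \tag{7}$$

All other entries of $U^\pm$ are zero.

**The first two iterations**: Since $\lambda_1>\gamma$, we have $M_1=\lambda_1uu^\top\oplus0$. Let $\Sigma=e_0v^\top+ve_0^\top$. By (7), the odd part of $\widehat M_1$ is $\gamma I-\omega\Sigma$. Its top eigenvalue is $\gamma+\omega>\lambda_1+\omega/2$. It is simple, with eigenvector $(v-e_0)/\sqrt2$.

The even part is $G^++\Delta$, where $\|\Delta-\omega\Sigma\|=O(\omega^2)$. Hence $\|\Delta\|=O(\omega)$ and $u^\top\Delta u=O(\omega^2)$. The spectral gap of $G^+$ is $1-o(1)$, so the top even eigenvalue is at most

$$\lambda_1+u^\top\Delta u+O(\|\Delta\|^2)=\lambda_1+O(\omega^2).$$

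The odd eigenvalue is larger, and $M_2=0\oplus\frac{\gamma+\omega}2(v-e_0)(v-e_0)^\top$.

**Later iterations**: We claim that for all $t\ge2$,

$$M_t=0\oplus\xi\xi^\top,\qquad \xi=pe_0+z,\qquad |p|\le q:=\|z\|,\qquad q^2\ge\gamma/2,$$

where $z$ is supported on the chain and its profiles form a run. This holds for $t=2$. Assume it holds at time $t$, and let $D=\operatorname{diag}(z)$. By (7), the odd part of $\widehat M_t$ is $\gamma I+Q$, where

$$Q=zz^\top+\tfrac p2(e_0z^\top+ze_0^\top)-D\Omega_0D .$$

The sum of the first two terms has exactly one positive eigenvalue, and it lies in $[q^2,1.5q^2]$. By Lemma 6, $\|D\Omega_0D\|\le5bq^2/m\le0.005q^2$. So $Q$ has a simple top eigenvalue $\nu\in[0.995q^2,1.505q^2]$.

The even part is $G^+-\frac p2(e_0z^\top+ze_0^\top)$. Its top eigenvalue is at most $\lambda_1+q^2/2$. This is less than $\gamma+\nu$, because $\lambda_1-\gamma=o(1)$ and $q^2\ge\gamma/2$. The top eigenvalue of $\widehat M_t$ is therefore simple and belongs to the odd part.

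The new factor $\xi'=p'e_0+z'$ satisfies

$$\nu p'=\tfrac p2\langle z,z'\rangle,\qquad \nu z'=\kappa z-D\Omega_0Dz',\qquad \kappa=\langle z,z'\rangle+\tfrac12pp' .$$

The first equation gives $z'\ne0$ and $|p'|/q'\le0.51|p|/q$. Since $p'^2+q'^2=\gamma+\nu$, it follows that $q'^2\ge\gamma/2$.

In the second equation $\kappa\neq0$, because $\nu>\|D\Omega_0D\|$. Writing $z'=(\kappa/\nu)\,z\circ\rho$ turns it into an implicit step of size

$$h=q^2/(m\nu)\in[1/(2m),\,2/m].$$

This is at most $1/(500b)$ for $m\ge1000b$, which proves the claim.

**The loss**: For $t\ge2$, direct computation gives

$$f(M_t)=f(0)-2\gamma(p^2+q^2)+p^4+p^2q^2+q^4F/m\ \ge\ f(0)-\gamma^2(1+m/F),$$

and $f(0)=\gamma^2N+O(1)$. By Lemma 7 and the monotonicity of the loss,

$$\frac{f(M_t)}{f(0)}\ge1-\frac{1.2}{b+1}-o(1)\qquad\text{for all }t\le\operatorname{tow}\!\big(m/(10b)\big).$$

Now fix $m$ and let $t\to\infty$. Then $p/q\to0$, and Lemma 8 gives the limiting profile. At that profile, $D\Omega_0D/q^2$ is $1/(bm)$ times the identity on $B$ and zero elsewhere. By continuity of eigenvalues, $\nu/q^2\to1-1/(bm)$. Thus

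$$\|\xi'\|^2=\gamma+\big(1-1/(bm)+o_t(1)\big)\|\xi\|^2,$$

so $\|\xi\|^2\to\gamma bm$ and $p\to0$. The signs in $zz^\top$ never change, so $M_t$ converges. Its limiting loss is

$$f(0)-\gamma^2bm=\Big(\frac1{b+1}+o(1)\Big)f(0).$$

For large $m$, both bounds of the theorem follow. ∎

### B.2 Proof of Theorem 4

Choose $\varepsilon$ with $(1-\varepsilon)/\varepsilon\ge C$, and take the instance of Section B.1. Denote its vectors by $s_1,\dots,s_{n_0}\in\{0,\pm1\}^{L_0}$, its Gram matrix by $S$, and its iterates by $M_t$. Recall that $S$ vanishes outside the mask. Number the points so that $(0,\pm)$ and $(*,\pm)$ come last. In the graph of the mask, every vertex then has at most $k=4b+4$ later neighbours.

**Padding**: Append a clique of $k+1$ new vertices with $s_i=0$. Join each old vertex to enough new ones that it has exactly $k$ later neighbours. Call the resulting mask, with its diagonal, $\Omega_1$, and let $n_1=n_0+k+1$. The new rows of $S$ and of every iterate are zero. So the iterates and their losses are otherwise unchanged.

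**Labels**: Create two points $(i,\pm)$ for each vertex $i$, so that $n=2n_1$. Use three kinds of labels.

1. For each coordinate $r\le L_0$ there are two labels $(r,\pm)$. Point $(i,\sigma)$ carries $(r,\sigma s_i(r))$ whenever $s_i(r)\ne0$.
2. For each edge $\{i,j\}$ with $i\neq j$, the four points $(i,\pm),(j,\pm)$ share $(L_0+1)\min\{i,j,n_0+1\}$ new labels.
3. For each vertex $i$, the two points $(i,\pm)$ share $H$ new labels, with $H$ chosen below.

Labels of the first kind contribute

$$\tfrac12\big(\langle|s_i|,|s_j|\rangle+\sigma\sigma' S_{ij}\big)\in[0,L_0]$$

to the inner product of $(i,\sigma)$ and $(j,\sigma')$.

**Neighbours**: Let $\bar n=2k+2$. For an old vertex $i$, the point $(i,\sigma)$ has inner product at least $(L_0+1)i$ with itself, with its twin, and with both copies of its $k$ later neighbours. Its other inner products are at most $(L_0+1)(i-1)+L_0$, which is strictly smaller. For a new vertex, the same holds with $n_0+1$ in place of $i$ and with its $k$ clique neighbours.

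So every neighbour set is unique. The resulting mask $\Omega$ consists of all four copies of each entry of $\Omega_1$.

**Dynamics**: The operator $P_\Omega$ acts as $P_{\Omega_1}$ on the even and odd parts separately, and

$$P_\Omega(Y^\top Y)=E\oplus S,\qquad E=2HI+E_0 .$$

Here $E_0$ is supported on $\Omega_1$, does not depend on $H$, and has polynomially bounded entries. Choose $H=\operatorname{poly}(n)$ so that $\lambda_{\min}(E)>\|S\|_F$.

We claim that standard SVP with $\widehat L=n_1+1$ produces $E\oplus M_t$ for all $t\ge1$. At $t=0$, and by induction afterwards, the matrix to be projected is $E\oplus\widehat M_t$. Since $M_t$ is PSD of rank at most one, Weyl's inequality gives

$$\lambda_2(\widehat M_t)\le\|P_{\Omega_1}(S-M_t)\|_F\le\|S\|_F<\lambda_{\min}(E).$$

The top eigenvalue of $\widehat M_t$ is positive and simple. The projection is therefore unique: it keeps all of $E$ and that one eigenvalue. This proves the claim.

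For $t\ge1$, the loss of $E\oplus M_t$ equals the loss of $M_t$ in Theorem 3, and the loss at $t=0$ is at least as large. Theorem 4 follows. ∎
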